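\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\def\B{\mathbb{B}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\RM{\mathrm{RM}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\Pblk{P_{\mathrm{blk}}}
\def\Pbit{P_{\mathrm{bit}}}
\def\Pmiss{P_{\mathrm{miss}}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\cd}{cd}

\title{Single-Iteration RPA Decoding of Fixed-Rate RM Codes Has the Same BSC Threshold with Three Subspace Projections as with All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random errors the hard-decision Recursive Projection-Aggregation (RPA) decoder corrects when each call makes one iteration and first-order decoding breaks ties at random. Consider the code $\RM(m,r)$, of length $n$ and minimum distance $d$, on the binary symmetric channel (BSC), with $r/m\to\rho\in(0,1)$. If all one-dimensional subspaces are used, the threshold is $\frac12 d\ln d$ expected errors. If each call uses a fixed odd number $h\ge3$ of random subspaces, it is $\min\{\frac12,\frac{\rho}{1-\rho}\log_2\kappa_h\}\,d\ln d$, where $\kappa_h$ is explicit and $\kappa_3=\frac32$. Below the threshold, the expected number of output errors is a vanishing fraction of the expected number of channel errors. Above it, asymptotically at least half of the channel errors survive. For codes of fixed rate the two thresholds agree already at $h=3$, which lowers the complexity from $n^{\Theta(\log n)}$ to $O(n^{1.3})$. The block error probability then also vanishes below the threshold, provided that the rate exceeds $\frac12$ or the outermost call uses five subspaces. Our converse for the full decoder covers all orders $r\ge2$ with $r/m$ bounded away from $1$. It shows that this single-iteration decoder fails on every fixed noisy BSC at every fixed rate in $(0,1)$.
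\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes \cite{muller,reed} are now known to achieve capacity on the erasure channel and on all binary-input memoryless symmetric channels \cite{kudekar,reeves,abbesandon}. These results assume optimal decoding, and the known efficient decoders correct far fewer errors. Let $n=2^m$ and $d=2^{m-r}$ be the length and minimum distance of $\RM(m,r)$. For long codes of fixed rate, majority-logic decoding corrects most patterns of up to about $\frac14d\ln d$ errors \cite{krich}, and Dumer's recursive decoder raises this to $\frac12d\ln d$ \cite{dumer04,dumer06}. The algebraic decoder of \cite{ssv} goes further at a higher cost.

Our subject is the Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{yeabbe}. In simulations at short lengths it comes close to maximum-likelihood decoding. However, it projects along every one-dimensional subspace at every level, so its complexity at fixed rate is $n^{\Theta(\log n)}$. This raises two questions: how many errors does the decoder correct, and how many of its projections does it need?

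On the first question, Rameshwar and Lalitha \cite{rl} proved that one iteration succeeds on the binary symmetric channel $\mathrm{BSC}(p)$ once
\[
\Lambda:=d\,(1-2p)^{2^r}
\]
exceeds a constant multiple of $rm$. Their analysis was extended to other symmetric channels in \cite{frl}, and an approximate density evolution for a soft-decision variant appears in \cite{lrg}. We know of no earlier converse. In particular, \cite{rl} asks whether RPA decoding achieves a positive rate, and whether it outperforms Dumer's decoder at fixed order.

On the second question, decoders that keep a random or designed subset of the projections have been studied by simulation \cite{sparse,voigt}. For $t<d/2$ errors, $2t+1$ subspaces per level are enough \cite{zhang}. Rathore and Kashyap \cite{rk} showed that three subspaces per level and one iteration are enough if these errors form a single burst. They asked whether few subspaces can also correct structured patterns of $d/2$ or more errors.

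We answer both questions for hard-decision decoding with one iteration per call, which is the setting of \cite{rk} and of the analysis in \cite{rl}. Let $r/m\to\rho\in(0,1)$. In Section~\ref{sec:sparse} we define a class of \emph{regular} error patterns. It contains almost all patterns produced by the channel when the expected number of errors is $\tau d\ln d$, for any fixed $\tau<\frac12$. We find the largest $\tau$ that a fixed number of random subspaces per call can handle. For codes of fixed rate, three subspaces handle every $\tau<\frac12$. To correct the whole block at rates up to $\frac12$, we use five subspaces in the outermost call.

In Section~\ref{sec:converse} we prove the converse. If $\Lambda=o(m)$, $r\ge2$ and $r/m$ is bounded away from $1$, the decoder that uses all subspaces leaves almost every error uncorrected. At fixed rate it therefore fails from $\tau=\frac12$ on, and using more than three subspaces does not move the threshold. This also answers the questions of \cite{rl} in the negative for one iteration, the second up to a constant factor in $\Lambda$. We do not treat decoders that make several iterations.

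The guarantees in \cite{rl,rk} require every projection to be decoded correctly. With three subspaces, most recursive calls instead return words that are wrong in nearly half of their positions. Their small advantage is restored by recursive majority, a classical amplification mechanism (see \cite{mossel,odonnell}). The converse rests on the observation that first-order decoding agrees with its own input slightly more than half of the time, and aggregation amplifies this preference as well. Its proof borrows the argument behind the level-$1$ inequality \cite{talagrand,odonnell} and the idea of Oppenheim's trickling-down argument \cite{oppenheim}.

\section{Notation and Preliminaries}

\subsection{Notation}
We write bits as signs, so that addition of words becomes coordinatewise multiplication. Addition of positions is denoted by $\oplus$. We put $x_+=\max\{x,0\}$. Asymptotic statements refer to $m\to\infty$, and both $r\ge2$ and $p\in(0,\frac12]$ may depend on $m$. A sequence of codes has \emph{fixed rate} $R$ if its rates tend to $R\in(0,1)$.

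\subsection{Reed-Muller Codes and Projections}
For an integer $j\le r$, let $G_j=\F_2^{m-r+j}$ and $n_j=|G_j|=2^jd$. A \emph{word of order $j$} is an element of $\{\pm1\}^{G_j}$. The analysis will use orders down to $-2$. For $j\ge1$, the codewords of order $j$ are the words $(-1)^f$ with $f$ a polynomial of degree at most $j$ on $G_j$. They form the code $\RM(m-r+j,j)$, which has minimum distance $d$.

Let $w$ have order $j$ and let $b\in G_j$ be nonzero. Fix a linear map $H:G_j\to G_{j-1}$ with kernel $\{0,b\}$, and write $[z]=Hz$. The \emph{projection} of $w$ along $b$ is the word of order $j-1$ given by
\[
w_{/b}([z])=w(z)\,w(z\oplus b).
\]
Projections of codewords are codewords. More generally, $w_{/\B}$ is obtained by multiplying the entries of $w$ over each coset of a subspace $\B$. Repeated projections are of this form.

Put $\eps_j=(1-2p)^{2^{r-j}}$, and let $P_j$ be the law of a word of order $j$ with independent entries of mean $\eps_j$. The channel noise has law $P_r$, and projection maps $P_j$ to $P_{j-1}$. Since $\eps_{j-1}=\eps_j^2$, we have $\Lambda=d\eps_1^2$ and, for $p<\frac12$,
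\begin{equation}\label{eq:prod}
\eps_i\eps_{i+1}\cdots\eps_j=\eps_{i-1}/\eps_j\ge\eps_{i-1}.
\end{equation}

\subsection{The RPA Decoder}
A call of order $1$ uses the fast Hadamard transform (FHT) to return a nearest codeword, chosen uniformly if there is a tie. A call of order $j\ge2$ on input $w$ selects an odd number of directions $b_1,b_2,\ldots$ and makes a call of order $j-1$ on each $w_{/b_i}$. If $\hat w_{/b_i}$ are the results, it returns
\begin{equation}\label{eq:vote}
\hat w(z)=\Maj_i\bigl(\hat w_{/b_i}([z])\,w(z\oplus b_i)\bigr).
\end{equation}
The arguments of the majority are called \emph{votes}. This is the decoder of \cite{yeabbe} with $N_{\max}=1$. Its output need not be a codeword. Different calls use independent randomness. We consider two ways of selecting directions.
\begin{enumerate}
\item The \emph{full decoder} uses all $n_j-1$ nonzero directions.
\item The \emph{$(h,h_0)$-decoder}, for odd $h,h_0\ge3$, draws nonzero directions independently and uniformly. The outermost call draws $h_0$ of them, and every other call draws $h$.
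\end{enumerate}

We call $\hat w(z)w(z)$ the \emph{flag} at $z$. It equals $-1$ when the call flips position $z$. Multiplying \eqref{eq:vote} by $w(z)$ shows that the flag at $z$ is the majority of the flags of the recursive calls at the positions $[z]$.

By induction on the order, both decoders commute in distribution with multiplication by a codeword and with invertible affine maps of the positions. We may thus assume that the all-ones word is sent. The input $w$ is then the noise, and $E=\{z:w(z)=-1\}$ is the set of errors.

Let $\Pblk$ and $\Pbit$ be the block and bit error probabilities. Let $\Pmiss$ be the probability that $\hat w(z)=-1$ given $z\in E$, which does not depend on $z$. All three include the randomness of the decoder. Since $np\,\Pmiss\le\E[\,|E|\,\one\{\text{block error}\}]$ and $|E|$ has variance at most $np$,
\begin{equation}\label{eq:blk}
\Pmiss-(np)^{-1/2}\le\Pblk\le n\Pbit .
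\end{equation}

\subsection{Two Known Results}
For a function $F$ of independent signs, let $V_k(F)$ be the squared $L^2$ norm of the degree-$k$ part of its orthogonal (biased Fourier) expansion. The first result is a case of the General Hypercontractivity Theorem \cite[Ch.~10]{odonnell}.

\begin{fact}\label{fact:hyp}
If every sign takes each value with probability at least $\frac13$, and $0\le\lambda<\frac13$, then $\sum_k\lambda^kV_k(F)\le\|F\|_{1+3\lambda}^2$.
\end{fact}

Let $\Gamma_k$ be the largest absolute value among $k$ independent standard Gaussians. Recall that $\Gamma_k/\sqrt{2\ln k}\to1$ in probability. The second result combines \cite[Prop.~2.1]{cck17} with \cite[Thms.~2 and~3]{cck15}.

\begin{fact}\label{fact:clt}
Let $S=N^{-1/2}\sum_{i=1}^NY_i$, where $N\ge4$ and the $Y_i$ are independent centered vectors in $\mathbb R^k$, $k\ge3$, with entries bounded by an absolute constant. Suppose that the covariance matrix of $S$ is entrywise within $\Delta\le\frac12$ of the identity. Then the Kolmogorov distance between $\|S\|_\infty$ and $\Gamma_k$ is
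\[
O\bigl(N^{-1/6}\ln^{7/6}(kN)+\Delta^{1/3}\ln^{2/3}(k/\Delta)\bigr).
\]
Moreover, $\Gamma_k$ lies in any given interval of length $\eta$ with probability $O(\eta\sqrt{\ln k})$.
\end{fact}

\section{Random Subspace Selection}\label{sec:sparse}
The projections of one noise pattern are dependent. We avoid this difficulty by fixing the pattern and using only the randomness of the subspaces, under which the votes at a position are independent.

We begin with a lemma on majority. For odd $h\ge3$, let $M_h(x)$ be the mean of the majority of $h$ independent signs of mean $x$, and put
\[
\kappa_h=h\binom{h-1}{(h-1)/2}2^{1-h}.
\]
Standard estimates give $\sqrt{h/2}\le\kappa_h\le\sqrt h$. We write $\kappa$ for $\kappa_h$.

\begin{lemma}\label{lem:maj}
The function $M_h$ is odd, increasing, $\kappa$-Lipschitz, and concave on $[0,1]$. For $0<x\le1$,
\begin{equation}\label{eq:odds}
\frac1{M_h(x)}-1\le\frac1\kappa\Bigl(\frac1x-1\Bigr).
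\end{equation}
\end{lemma}

\begin{proof}
Differentiating the binomial tail gives $M_h'(x)=\kappa(1-x^2)^{(h-1)/2}$, which proves the first sentence. Inequality \eqref{eq:odds} says that $M_h\ge g$, where $g(x)=\kappa x/(1+(\kappa-1)x)$. The function
\[
\ln\frac{M_h'(x)}{g'(x)}=\frac{h-1}2\ln(1-x^2)+2\ln(1+(\kappa-1)x)
\]
is concave and vanishes at $0$. Hence $M_h-g$ first increases and then decreases on $[0,1]$. It is zero at both endpoints, so it is nonnegative.
\end{proof}

Let $p<\frac12$ and $\delta_j=\frac14\eps_12^{-j/2}$. We call an error pattern $w$ of order $r$ \emph{regular} (for $p$) if it has the following two properties.
\begin{enumerate}
\item[(R1)] For every subspace $\B$ of dimension $r-1$, the all-ones word is the unique codeword nearest to $w_{/\B}$.
\item[(R2)] For $2\le j\le r$, every subspace $\B$ of dimension $r-j$ and every position $z$, the average of $w_{/\B}$ over the positions other than $z$ is within $\delta_j$ of $\eps_j$.
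\end{enumerate}

\begin{lemma}\label{lem:regular}
If $\Lambda\ge100rm$, the channel noise is regular with probability at least $1-2n^{-r}$.
\end{lemma}

\begin{proof}
We use Hoeffding's inequality. In (R1) there are at most $n^{r-1}$ subspaces and fewer than $4d\le n$ competing codewords. Each competitor differs from the all-ones word in at least $d$ positions, so it is at least as close with probability at most $e^{-\Lambda/2}$. In (R2) there are at most $2n^{r-1}$ pairs $(\B,z)$. Each average has at least $2^{j-1}d$ terms, so it violates (R2) with probability at most $2\exp(-2^{j-2}d\delta_j^2)=2e^{-\Lambda/64}$. The total is at most $2n^re^{-\Lambda/64}\le2n^{-r}$.
\end{proof}

The averages in (R2) are positive, so by induction on the order the full decoder corrects every regular pattern. It therefore has $\Pblk\le2n^{-r}$ when $\Lambda\ge100rm$. Up to constants, this is the guarantee of \cite[Thm.~III.1]{rl}.

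For the $(h,h_0)$-decoder, we compare the votes with the scalar recursion
\[
\bar\alpha_1=1,\qquad \bar u_j=\eps_j\bar\alpha_{j-1},\qquad \bar\alpha_j=M_h(\bar u_j).
\]
By \eqref{eq:odds}, the numbers $\omega_j=1/\bar\alpha_j-1$ satisfy $\omega_j\le(\omega_{j-1}+1-\eps_j)/(\kappa\eps_j)$. Consequently,
\begin{equation}\label{eq:omega}
\frac1{\bar\alpha_j}-1\le\sum_{i=2}^j(1-\eps_i)\prod_{l=i}^j\frac1{\kappa\eps_l}.
\end{equation}

\begin{lemma}\label{lem:track}
Fix a regular pattern $w$, an order $2\le j\le r$, and a subspace $\B$ of dimension $r-j$. In a call of the $(h,h_0)$-decoder on $w_{/\B}$, the votes at any one position are i.i.d., and their mean lies between $\frac12\bar u_j$ and $\frac32\bar u_j$.
\end{lemma}

\begin{proof}
Each vote has its own direction and its own recursive call, so the votes are i.i.d. Put $\gamma_1=0$ and $\gamma_j=(\gamma_{j-1}+\delta_j)/\eps_j$. By \eqref{eq:prod},
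\[
\gamma_j\le\sum_{i=2}^j\frac{\delta_i}{\eps_1}\le\frac14\sum_{i\ge2}2^{-i/2}<\frac12 .
\]
Suppose that every output bit of a call of order $j-1$ on a projection of $w$ has mean within $\gamma_{j-1}\bar\alpha_{j-1}$ of $\bar\alpha_{j-1}$. For $j=2$ this is (R1). The mean $u$ of a vote at $z$ is the average over $b\ne0$ of $w_{/\B}(z\oplus b)$ times such an output mean. Hence (R2) gives
\[
|u-\bar u_j|\le(\delta_j+\gamma_{j-1})\bar\alpha_{j-1}=\gamma_j\bar u_j .
\]
If $j<r$, the output at $z$ has mean $M_h(u)$. On $[0,1]$ the function $M_h$ is increasing and concave, with $M_h(0)=0$. So this mean is within $\gamma_j\bar\alpha_j$ of $\bar\alpha_j$, and the induction continues.
\end{proof}

\begin{theorem}\label{thm:sparse}
Fix odd $h,h_0\ge3$ and $0<\tau<\frac12$. Let $r/m\to\rho\in(0,1)$ and $np=\tau d\ln d$, and put
\[
\tau_h=\frac{\rho}{1-\rho}\log_2\kappa_h .
\]
\begin{enumerate}
\item[(i)] Let $\tau<\tau_h$. On every regular pattern with at most $2np$ errors, each output bit of the $(h,h_0)$-decoder is wrong with probability $O(p^{(h_0+1)/2})$. On $\mathrm{BSC}(p)$, we have $\Pbit=O(p^{(h_0+1)/2})$.
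\item[(ii)] If $\tau>\tau_h$, the $(h,h_0)$-decoder has $\Pmiss\to\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $2^rp=\tau\ln d$. Thus $\eps_1=(1+o(1))d^{-\tau}$ and $1-\eps_i=O(m2^{-i})$. As $\Lambda=(1+o(1))d^{1-2\tau}$, Lemma~\ref{lem:regular} applies. Also $\kappa^r\eps_1=d^{\tau_h-\tau+o(1)}$.

(i) Let $J=r-\lceil\sqrt m\rceil$, and apply \eqref{eq:omega} with $j=J$. By \eqref{eq:prod}, the terms with $i\le\sqrt m$ sum to at most $\sqrt m\,\kappa^{\sqrt m-J}/\eps_1=o(1)$, and the other terms sum to $O(m2^{-\sqrt m})$. Hence $\bar\alpha_J\to1$.

Fix a regular $w$ with at most $2np$ errors. Let $q_j$ be the largest error probability of an output bit of a call of order $j$ on a projection of $w$. By Lemma~\ref{lem:track}, outputs of order $J$ have mean at least $M_h(\bar u_J/2)\ge\bar\alpha_J/2$. So $q_J\le\frac14+o(1)$.

Projection never increases the number of errors. Put $p_j=2np/(n_j-1)$, which is $o(1)$ for $j\ge J$. A vote of order $j+1$ is then wrong with probability at most $y_j:=q_j+p_{j+1}$. If votes are wrong with probability $y\le\frac12$, the error probability of their majority is nonincreasing in odd $h$, and is therefore at most $3y^2$. For $J<j<r$ this gives
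\[
3y_j\le(3y_{j-1})^2+3p_{j+1}\le\max\Bigl\{\frac{(3y_{j-1})^2}{0.9},\,30p_{j+1}\Bigr\}
\]
as long as $y_{j-1}\le\frac12$. For large $m$ we have $3y_J\le0.8$. Using $\sqrt{0.8}<0.9$ and $p_j\le3p_{j+1}=o(1)$, induction yields
\[
3y_j\le\max\bigl\{0.8^{\,1.5^{j-J}},\,30p_{j+1}\bigr\}.
\]
Hence $y_{r-1}=O(p)$ and $q_r\le2^{h_0}y_{r-1}^{(h_0+1)/2}=O(p^{(h_0+1)/2})$. The noise is irregular or has more than $2np$ errors with probability at most $2n^{-r}+e^{-np/3}$, which is negligible in comparison.

(ii) By Lemma~\ref{lem:maj} and \eqref{eq:prod}, $\bar u_r\le\kappa^{r-2}\eps_1/\eps_r\to0$. By Lemma~\ref{lem:track}, every output bit has mean $o(1)$ on every regular pattern. Irregular patterns have probability $o(p)$, so they remain negligible after conditioning on $z\in E$.
\end{proof}

For $h=3$ and fixed $h_0$, there are $O(3^{r-j})$ calls of order $j$, each on a word of length $2^jd$. The complexity is thus $O(3^rd\,m)$. For codes of fixed rate $R$, the central limit theorem gives $r=\frac m2+(c_R+o(1))\sqrt m$, with $c_R>0$ if $R>\frac12$. Then $\tau_3=\log_2\frac32>\frac12$, $p=O(m2^{-r})$ and $3^rd=6^{m/2+o(m)}$. Moreover $np^3\to0$, and $np^2\to0$ if $R>\frac12$. With \eqref{eq:blk}, we obtain the following.

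\begin{corollary}\label{cor:three}
Consider RM codes of fixed rate $R$, and let $np=\tau d\ln d$ with fixed $0<\tau<\frac12$. The $(3,3)$-decoder has $\Pbit=O(p^2)$, and it has $\Pblk\to0$ if $R>\frac12$. The $(3,5)$-decoder has $\Pblk\to0$ for every $R$. Both have complexity $O(n^{1.3})$.
\end{corollary}

By Markov's inequality, the subspaces in the block error statements can be drawn once and then kept, since all but a vanishing fraction of the choices work.

As an example, take $\tau=0.49$ in Corollary~\ref{cor:three}. At order $j=\lceil2\log_2m\rceil$, Lemma~\ref{lem:track} bounds the mean of a vote by $d^{-0.49+o(1)}$, so each output bit at that order is nearly a fair coin. About $\log_2d$ levels remain. Each multiplies a small mean by nearly $\frac32$, and this is enough because $\frac32>\sqrt2$.

When $r/m\to0$ there are fewer levels, and we use more subspaces at each of them.

\begin{theorem}\label{thm:allorders}
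Let $r\ge2$ and $\Lambda\ge100rm$. If $h\ge8(d/\Lambda)^{1/(r-1)}$ and $h_0\ge64hm$ are odd, the $(h,h_0)$-decoder has $\Pblk\le2n^{-r}+1/n$.
\end{theorem}

\begin{proof}
We have $\kappa\ge\sqrt{h/2}\ge2\eps_1^{-1/(r-1)}$. The $\eps_l$ increase with $l$. So the geometric mean of $\eps_i,\ldots,\eps_r$ is at least that of $\eps_2,\ldots,\eps_r$, which is at least $\eps_1^{1/(r-1)}$. The right side of \eqref{eq:omega} at $j=r$ is therefore at most $\sum_{i=2}^r2^{-(r-i+1)}<1$. Hence $\kappa\bar u_r\ge\bar\alpha_r\ge\frac12$. On a regular pattern, the outermost votes have mean at least $1/(4\sqrt h)$ by Lemma~\ref{lem:track}. By Hoeffding's inequality, each output bit is wrong with probability at most $e^{-h_0/(32h)}\le n^{-2}$. Now apply Lemma~\ref{lem:regular}.
\end{proof}

With the smallest allowed $h$ and $h_0$, this decoder makes at most $10^rd$ first-order calls. Its complexity is polynomial in $n$, uniformly in $r$.

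\section{The Limit of RPA Decoding}\label{sec:converse}
Throughout this section, $\zeta>0$ is fixed, $m$ is large, and
\begin{equation}\label{eq:standing}
2\le r\le(1-\zeta)m,\qquad \Lambda=o(m).
\end{equation}
Put $\mu=\sqrt{(\ln d)/d}$. Then $d\ge n^\zeta$ and $\eps_1=o(\mu)$. Also $1-2^{r+1}p\le\eps_0=\Lambda/d\le\frac12$, so $p\ge2^{-r-2}$.

We first show that a call of order $2$ of the full decoder rarely flips a given position. Markov's inequality would carry this to higher orders at the cost of a factor $2$ per level, which is too much when $r$ grows. The remaining lemmas remove this loss.

\subsection{Averaging over Projections}
A \emph{function of order $j$} is a real function on the words of order $j$. Expectations, inner products and the $L^2$ norm $\|\cdot\|$ are taken under $P_j$. A function is \emph{symmetric} if it is invariant under invertible linear maps of $G_j$. For symmetric $f$ of order $j-1$ and $g$ of order $j$, define
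\begin{align*}
Tf(w)&=\frac1{n_j-1}\sum_{b\ne0}f(w_{/b}),\\
T^*g(u)&=\E[\,g(W)\mid W_{/b}=u\,],\qquad W\sim P_j .
\end{align*}
By symmetry, neither depends on the choice of the maps $H$, and $T^*g$ does not depend on $b$. Both functions are symmetric, and $\langle g,Tf\rangle=\langle T^*g,f\rangle$.

To compute $\|Tf\|$ we need the joint law of two projections. Write $G_j=G_{j-2}\times\F_2^2$, and let $b,b'$ be the last two unit vectors. For $x\in G_{j-2}$, let $Z_x$ be the product of the four entries $W(x,\cdot,\cdot)$, and put
\begin{align*}
\xi_x&=W(x,0,0)\,W(x,1,0),\\
\xi'_x&=W(x,0,0)\,W(x,0,1).
\end{align*}
For $i\in\{0,1\}$ we then have
\begin{equation}\label{eq:pair}
W_{/b}(x,i)=\xi_xZ_x^{\,i},\qquad W_{/b'}(x,i)=\xi'_xZ_x^{\,i}.
\end{equation}
Given $Z$, the pairs $(\xi_x,\xi'_x)$ are independent. Each of $\xi_x$, $\xi'_x$, $\xi_x\xi'_x$ has mean $\eps_j^2$, and so does its product with $Z_x$. Hence, given $Z_x=-1$, the signs $\xi_x,\xi'_x$ are independent and uniform. Given $Z_x=1$, all of $\xi_x,\xi'_x,\xi_x\xi'_x$ have mean $\theta$, and so $\xi_x,\xi'_x$ have correlation $\lambda$, where
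\[
\theta=\frac{2\eps_j^2}{1+\eps_j^4},\qquad\lambda=\frac{\theta}{1+\theta}\le\theta\le2\eps_j^2 .
\]
Let $X_\sigma=\{x:Z_x=\sigma\}$ for $\sigma=\pm1$. Let $F_Z$ be the function of $(\xi_x)_{x\in X_1}$ obtained by averaging $f(W_{/b})$ over $(\xi_x)_{x\in X_{-1}}$. Its mean is $T^*f(Z)$. All pairs of distinct directions are equivalent under linear maps, so expanding the square gives, for $j\ge0$,
\begin{equation}\label{eq:square}
\|Tf\|^2\le\frac2d\|f\|^2+\E\sum_{k\ge0}\lambda^kV_k(F_Z).
\end{equation}

\begin{lemma}\label{lem:trickle}
Let $j\ge0$ be bounded by a constant, and let $f$ be symmetric of order $j-1$. Then
\begin{enumerate}
\item[(i)] $\|Tf\|^2\le(2/d+2\eps_j^2)\|f\|^2+\|T^*f\|^2$;
\item[(ii)] if $0\le f\le n^3$, then $\|Tf\|^2\le\frac2d\|f\|^2+2+2\|T^*f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The term $k=0$ in \eqref{eq:square} is $\|T^*f\|^2$. By Jensen's inequality, the other terms sum to at most $\lambda\|f\|^2$.

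(ii) Since $j$ is bounded, $\theta\le n^{-\Omega(1)}$. By Fact~\ref{fact:hyp} and $0\le F_Z\le n^3$, the sum in \eqref{eq:square} is at most
\[
\bigl(n^{9\lambda}\,T^*f(Z)\bigr)^{2/(1+3\lambda)}\le2\bigl(1+T^*f(Z)^2\bigr).\qedhere
\]
\end{proof}

\subsection{First-Order Decoding Favors Its Input}
Let $a(u)$ be the mean flag at position $0$ of a call of order $1$ on input $u$. This function is symmetric, and it is unchanged when $u$ is multiplied by a codeword.

\begin{lemma}\label{lem:fht}
We have $\|Ta-\mu\|=o(\mu)$.
\end{lemma}

\begin{proof}
Since $\E\,Ta=\E a$, it is enough to prove
\begin{equation}\label{eq:goal}
\E a\ge(1-o(1))\mu,\qquad\|Ta\|^2\le(1+o(1))\mu^2 .
\end{equation}
We use the notation above with $j=2$ and $f=a$. Then $|G_{j-2}|=d$ and $\theta\le2\eps_1=o(\mu)$. The codewords of order $1$ are $\chi(x)\sigma^i$, where $\sigma=\pm1$ and $\chi$ is one of the $2d$ signed characters of $G_0$. By \eqref{eq:pair}, the inner product of this codeword with $W_{/b}$ is $2\sum_{x\in X_\sigma}\xi_x\chi(x)$. Let $(\hat\chi,\hat\sigma)$ be the FHT output, and put
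\[
L_\sigma=\max_\chi\sum_{x\in X_\sigma}\xi_x\chi(x)\ge0 .
\]

\emph{Step 1: the mean.} Call $Z$ \emph{typical} if $|\sum_xZ_x\chi(x)|\le\sqrt d\ln d$ for all $\chi$. The entries of $Z$ have mean $\Lambda/d$. By Hoeffding's inequality, $Z$ is atypical with probability $e^{-\Omega(\ln^2d)}=o(\mu^2)$.

Fix a typical $Z$ and a sign $\sigma$. Consider the sums $\sqrt{2/d}\sum_{x\in X_\sigma}\xi_x\chi(x)$ for the $d-1$ nontrivial characters. Their means are $O(\theta\ln d)$, and their covariance matrix is entrywise within $O(d^{-1/2}\ln d)$ of the identity. For constant $\chi$, the sum has mean $o(\sqrt{\ln d})$ and bounded variance. Fact~\ref{fact:clt} now shows that $\sqrt{2/d}\,L_\sigma$ is within Kolmogorov distance $o(1)$ of $\Gamma_{d-1}$, uniformly over typical $Z$.

By translation invariance, $\E a$ is the expected average of the flags over all $2d$ positions. Thus $\E a=\E[\max_\sigma L_\sigma]/d\ge(1-o(1))\mu$. Furthermore, $L_1$ and $L_{-1}$ are independent given $Z$, and both are close to the same continuous law. So for typical $Z$,
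\begin{equation}\label{eq:half}
\Pr[\hat\sigma=\sigma\mid Z]=\tfrac12+o(1).
\end{equation}

\emph{Step 2: the term $k=0$ in \eqref{eq:square}.} Let $g_Z(x)$ be the mean flag at $(x,0)$ given $Z$. By translation invariance,
\[
\|T^*a\|^2=\E\,g_Z(0)^2=\frac1d\,\E\sum_xg_Z(x)^2 .
\]
The translation $i\mapsto i\oplus1$ preserves $Z$, so the flag at $(x,1)$ has the same conditional mean. These two flags are $\xi_x\hat\chi(x)$ and $\xi_x\hat\chi(x)Z_x\hat\sigma$. Averaging them gives
\[
g_Z(x)=\E\bigl[\xi_x\hat\chi(x)\one\{\hat\sigma=Z_x\}\mid Z\bigr].
\]
Let $v$ be a unit vector supported on $X_\sigma$, and let $Y=\max_\chi\sum_xv_x\chi(x)\xi_x$. Each of these $2d$ sums has conditional mean at most $\theta\sqrt d$. Put $t=\theta\sqrt d+\sqrt{2\ln(2d)}$, which is $(1+o(1))\sqrt{2\ln d}$. Hoeffding's inequality gives $\Pr[Y>t+s\mid Z]\le e^{-s^2/2}$ for $s\ge0$. Hence
\begin{align*}
\sum_xv_xg_Z(x)&\le\E[Y\one\{\hat\sigma=\sigma\}\mid Z]\\
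&\le t\Pr[\hat\sigma=\sigma\mid Z]+2 .
\end{align*}
Maximize over $v$ and use \eqref{eq:half}. For typical $Z$ and each $\sigma$, we get $\sum_{x\in X_\sigma}g_Z(x)^2\le(\frac12+o(1))\ln d$. It follows that $\|T^*a\|^2\le(1+o(1))\mu^2$.

\emph{Step 3: the remaining terms.} Write $F_Z(\xi)=\sum_Sc_S\prod_{x\in S}\xi_x$, so that $\sum_Sc_S^2\le1$. The function $F_Z$ is unchanged when $\xi$ is multiplied by any $\chi$. Hence $c_S=0$ unless $|S|$ is even and the elements of $S$ sum to zero. Call such sets \emph{admissible}. Any element of an admissible set is determined by the others, so a given $x$ lies in at most $\binom d{k-2}/(k-1)$ admissible sets of size $k$. Therefore
\[
\sum_{\text{admissible }S\ni x}|S|\,\theta^{2|S|-2}\le2\theta^2(1+\theta^2)^d\le d^{-1+o(1)},
\]
since $d\theta^2=o(\ln d)$. By the Cauchy--Schwarz inequality,
\begin{align*}
V_1(F_Z)&=(1-\theta^2)\sum_x\Bigl(\sum_{S\ni x}c_S\theta^{|S|-1}\Bigr)^2\\
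&\le d^{-1+o(1)}\sum_x\sum_{S\ni x}\frac{c_S^2}{|S|}\le d^{-1+o(1)} .
\end{align*}
So the term $k=1$ in \eqref{eq:square} is at most $\theta d^{-1+o(1)}=o(\mu^2)$. The terms $k\ge2$ sum to at most $\theta^2=o(\mu^2)$, and $2/d=o(\mu^2)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Projections Forget a Change of Measure}
We will need Lemma~\ref{lem:fht} for noise that has been reweighted by a polynomially large factor. Some features of the noise, such as the parity of the number of errors, survive every projection. We show that a constant number of projections undoes the reweighting, as long as these features are under control.

Fix $\zeta'>0$, depending only on $\zeta$, so small that $D=\lfloor\zeta'm\rfloor$ satisfies $2^D\sum_{i\le D}\binom mi\le\sqrt d$ for large $m$. For $S\subseteq G_j$, write $w^S=\prod_{z\in S}w(z)$. Let $\mathcal L$ be the family of sets $S\subseteq G_j$ whose indicator has degree at most $D$. We call $\Sigma(w)=(w^S)_{S\in\mathcal L}$ the \emph{syndrome} of $w$.

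A nonempty $S\in\mathcal L$ has at least $2^{-D}n_j$ elements, and $\eps_j^{n_j}=\eps_0^d\le2^{-d}$. Hence
\[
\sum_{\emptyset\ne S\in\mathcal L}\eps_j^{|S|-1}\le2^{2^{-D}(\sqrt d-d/2)}=o(1).
\]
By Fourier inversion, each of the $|\mathcal L|$ possible syndromes has probability $(1+o(1))/|\mathcal L|$ under $P_j$. The same holds after conditioning on $w(0)=-1$.

For a function $\phi$ of order $j$, put $\hat\phi(S)=\E[\phi(W)W^S]$ and
\[
s(\phi)=\sum_{S\in\mathcal L}\hat\phi(S)^2=|\mathcal L|\sum_{y}\bigl(\E[\phi\,\one\{\Sigma=y\}]\bigr)^2 .
\]
The second expression shows that $s$ is monotone on nonnegative functions, and that $\|\E[\phi\mid\Sigma]\|^2\le2s(\phi)$.

Let $\cd(S)$ be the codimension of the subspace $\{b:S\oplus b=S\}$. The indicator of $S$ has degree at most $\cd(S)$. For symmetric $\phi$ we have $\widehat{T^*\phi}(S')=\hat\phi(H^{-1}S')$. The sets $H^{-1}S'$ are exactly the sets with $S\oplus b=S$, and taking preimages preserves degree. Averaging over $b$ gives
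\begin{equation}\label{eq:fourier}
\sum_{S'}\widehat{T^*\phi}(S')^2\le\sum_S2^{-\cd(S)}\hat\phi(S)^2 ,
\end{equation}
where either both sums range over all sets, or both range over the sets of degree at most $D$.

For $K\ge1$, call $\phi$ \emph{$K$-tame} if it is symmetric, $0\le\phi\le n^3$ and $s(\phi)\le K$. By \eqref{eq:fourier}, $T^*$ preserves this property.

\begin{lemma}\label{lem:mix}
There is a constant $j_0=j_0(\zeta)$ such that the following holds for each fixed $K$ and all large $m$. If $\phi$ is $K$-tame of order $j\ge j_0$, and $f$ is symmetric of order $2$, then
\[
\langle\phi,T^{j-2}f\rangle\le\sqrt{8K}\,\|f\| .
\]
\end{lemma}

\begin{proof}
Let $\phi_i=(T^*)^{j-i}\phi$, which is $K$-tame of order $i$. We must show that $\|\phi_2\|^2\le8K$.

For symmetric $g$, let $\mathcal R(g)=\|T^*g\|^2/\|g\|^2$, with $\mathcal R(0)=0$. If $g'=T^*g$ is nonzero, then $\|g'\|^2=\langle g,Tg'\rangle\le\|g\|\,\|Tg'\|$. Thus
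\begin{equation}\label{eq:ratio}
\mathcal R(g)\le\|Tg'\|^2/\|g'\|^2 .
\end{equation}
For $g$ of order $i\in\{0,1,2,3\}$, Lemma~\ref{lem:trickle}(i) then gives
\begin{equation}\label{eq:down}
\mathcal R(g)\le2/d+2\eps_i^2+\mathcal R(T^*g).
\end{equation}

Let $\psi=\phi_3-\E[\phi_3\mid\Sigma]$. It is symmetric, and $\hat\psi$ vanishes on $\mathcal L$. The same is true of $\psi'=(T^*)^4\psi$, which has order $-1$. Since $d\eps_{-1}=\Lambda^2/d\to0$, the laws $P_{-1}$ and $P_{-2}$ are pointwise within a factor $2$ of uniform. At these two orders, Parseval's identity shows that $\|g\|^2$ is within a factor $2$ of $\sum_S\hat g(S)^2$. Every $S\notin\mathcal L$ has $\cd(S)>D$, so \eqref{eq:fourier} gives $\mathcal R(\psi')\le2^{2-D}$. Four applications of \eqref{eq:down} yield
\[
\mathcal R(\psi)\le8/d+8(\Lambda/d)^{1/4}+2^{2-D}\le n^{-c}
\]
for a constant $c=c(\zeta)>0$. Hence
\[
\|\phi_2\|\le\sqrt{2K}+n^{-c/2}\|\phi_3\| .
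\]

Choose an integer $j_0>3+6/c$, and suppose that $\|\phi_2\|^2>8K$. The last inequality then gives $\mathcal R(\phi_3)\le4n^{-c}$. Also $\|\phi_i\|\ge\|\phi_2\|\ge1$ for all $i\ge2$. For $4\le i\le j_0$, \eqref{eq:ratio} and Lemma~\ref{lem:trickle}(ii) give
\[
\mathcal R(\phi_i)\le\frac2d+\frac{2+2\|\phi_{i-2}\|^2}{\|\phi_{i-1}\|^2}\le\frac2d+4\mathcal R(\phi_{i-1}).
\]
So $\mathcal R(\phi_i)=O(n^{-c})$ for $3\le i\le j_0$. Multiplying these bounds and using $\|\phi_{j_0}\|^2\le n^6$, we get $\|\phi_2\|^2=O(n^{6-c(j_0-2)})=o(1)$. This is a contradiction.
\end{proof}

\subsection{Passing Through the Remaining Levels}
For either decoder, let $\beta_j(w)$ be the probability that a call of order $j$ on input $w$ flips position $0$. This is a symmetric function. Suppose that the call uses $N$ directions, and that $X$ of its recursive calls flip position $0$. These calls are independent, so $\E[X(X-1)]\le N(N-1)(T\beta_{j-1})^2$. A flip requires $X(X-1)\ge(N^2-1)/4$. Therefore
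\begin{equation}\label{eq:beta}
\beta_j\le\min\{1,\,4(T\beta_{j-1})^2\}\le2\,T\beta_{j-1}.
\end{equation}
Let $\phi_r=p^{-1}\one\{w(0)=-1\}$. Then $\phi_r\le2^{r+2}$, the function $\phi_r$ is $2$-tame, and
\[
\Pmiss=1-\langle\phi_r,\beta_r\rangle .
\]

\begin{lemma}\label{lem:lift}
Fix $0<\delta\le\frac1{16}$, and let $J=J(m)$ satisfy $2\le J\le r$. Suppose that, for each fixed $K$, we have $\langle\phi,(\beta_J-\delta)_+\rangle\to0$ uniformly over $K$-tame $\phi$ of order $J$. Then $\Pmiss\ge1-2\delta-o(1)$.
\end{lemma}

\begin{proof}
For a word $w$ with error set $E$, define over $\F_2$
\[
e=\sum_{z\in E}z,\qquad A=\sum_{z\in E}zz^{\mathsf T}.
\]
The matrix $A$ is symmetric, with diagonal $e$. Fix an integer $k$ with $2^{-k}\le\delta/4$. Call $w$ \emph{generic} if $e\ne0$ and $A$ has corank at most $k$. This property is invariant under invertible linear maps. We establish three properties of generic words.

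\emph{Property 1: under the law $\phi_rP_r$, the word is nongeneric with probability at most $\delta/2$.} The entries of $A$ on and above the diagonal are parities of $E$ on the supports of distinct monomials of degree $1$ and $2$. Since the syndrome is asymptotically uniform, $A$ is an asymptotically uniform symmetric matrix. A uniform one has zero diagonal with probability $1/n$. Its expected number of nonzero kernel vectors is less than $1$, so its corank exceeds $k$ with probability at most $2^{-k}$.

\emph{Property 2: if $w$ is generic of order $j\ge2$, then $w_{/b}$ is nongeneric for at most a fraction $\delta/2$ of the directions $b$.} Projection replaces $e$ by $He$ and $A$ by $HAH^{\mathsf T}$. We have $He=0$ only if $b=e$. The matrix $HAH^{\mathsf T}$ represents the restriction of the bilinear form $A$ to the hyperplane $b^\perp$. Restriction lowers the rank by at most $2$, so it raises the corank by at most $1$. If $b$ is outside the column space of $A$, then $b^\perp$ and $\ker A$ together span the whole space, and the rank does not change. So the corank can exceed $k$ only if $A$ has corank exactly $k$ and $b$ lies in its column space. The fraction of bad directions is at most $2^{-k}+1/(n_j-1)\le\delta/2$.

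\emph{Property 3: there is a constant $C=C(k)$ such that every symmetric $\phi\ge0$ of order $j\ge2$ supported on generic words satisfies}
\[
s(T^*\phi)\le\tfrac18s(\phi)+C(\E\phi)^2 .
\]
By \eqref{eq:fourier}, it suffices to bound the sum of $\hat\phi(S)^2$ over the sets with $\cd(S)\le2$. There are at most $16n_j^2$ of them. The empty set and $G_j$ contribute at most $(\E\phi)^2$ each. Any other such set has indicator $\eta_0+\eta_1\ell_1+\eta_2\ell_2+\eta_3\ell_1\ell_2$, where $\ell_1,\ell_2$ are independent linear forms and $(\eta_1,\eta_2,\eta_3)\ne0$. Then
\[
w^S=(-1)^{\eta_0|E|+\eta_1\ell_1(e)+\eta_2\ell_2(e)+\eta_3\ell_1^{\mathsf T}A\ell_2}.
\]
Fix a generic $w$, and average this sign over all pairs $(\ell_1,\ell_2)$. If $\eta_3=0$, the average is zero because $e\ne0$. If $\eta_3=1$, its absolute value is at most $\Pr_{\ell_1}[A\ell_1=\eta_2e]\le2^k/n_j$. Dependent pairs form a fraction at most $3/n_j$ of all pairs, so the average over independent pairs is $O(2^k/n_j)$. By symmetry, $\hat\phi(S)$ is the same for all independent pairs. Thus $|\hat\phi(S)|=O(2^k/n_j)\,\E\phi$, and Property~3 follows.

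Now let $f_j$ equal $(\beta_j-\delta)_+$ on generic words and $0$ elsewhere. For $y\ge0$ we have
\[
\min\{1,4y^2\}\le\delta+\tfrac52(y-2\delta)_+ .
\]
Indeed, by monotonicity and convexity it is enough to check $y=2\delta$ and $y=\frac12$, and both cases follow from $\delta\le\frac1{16}$. On generic words, Property~2 gives $T\beta_{j-1}\le Tf_{j-1}+\frac32\delta$. Let $\mathcal A_j$ be the set of generic words of order $j$ with $Tf_{j-1}>\delta/2$. By \eqref{eq:beta},
\[
f_j\le\tfrac52\,\one_{\mathcal A_j}\,(Tf_{j-1}-\delta/2).
\]
Starting from $\phi_r$, define $\phi_{j-1}=\frac52T^*(\one_{\mathcal A_j}\phi_j)$ for $J<j\le r$. Then $\langle\phi_j,f_j\rangle\le\langle\phi_{j-1},f_{j-1}\rangle-\frac\delta2\E\phi_{j-1}$. Summing over $j$ gives
\begin{equation}\label{eq:telescope}
\langle\phi_r,f_r\rangle+\frac\delta2\sum_{j=J}^{r-1}\E\phi_j\le\langle\phi_J,f_J\rangle .
\end{equation}

Let $Q=\max_{J\le j\le r}\E\phi_j$, so that $Q\ge\E\phi_r=1$. Property~3 and the monotonicity of $s$ give
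\[
s(\phi_{j-1})\le\tfrac{25}{32}\,s(\phi_j)+\tfrac{25}4\,CQ^2 .
\]
Since $\frac{25}{32}<1$, we get $s(\phi_J)\le KQ^2$ for a constant $K=K(\delta)$, whatever the number of levels. Also $\phi_J\le(5/2)^r2^{r+2}\le n^3$. Hence $\phi_J/Q$ is $K$-tame, and the right side of \eqref{eq:telescope} is $o(Q)$ by hypothesis.

If $Q>1$, the maximum is attained at some $j<r$, and the left side of \eqref{eq:telescope} is at least $\delta Q/2$. This is impossible for large $m$. So $Q=1$ and $\langle\phi_r,f_r\rangle=o(1)$. Together with Property~1, this gives $\langle\phi_r,\beta_r\rangle\le\delta+\delta/2+o(1)$.
\end{proof}

\subsection{The Converse and the Threshold}

\begin{theorem}\label{thm:full}
Fix $\zeta>0$. If $2\le r\le(1-\zeta)m$ and $d(1-2p)^{2^r}=o(m)$, then the full decoder has $\Pmiss\to1$ and $\Pblk\to1$.
\end{theorem}

\begin{proof}
Consider a call of order $2$ on input $w$. The average of the flags of its recursive calls at position $0$ has mean $Ta(w)$. Its variance over the tie-breaking is at most $1/(n_2-1)$. Position $0$ is flipped only if this average is negative. By Markov's inequality and Lemma~\ref{lem:fht},
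\[
\|\beta_2\|^2\le\E\beta_2\le\frac{\|Ta-\mu\|^2+1/(n_2-1)}{\mu^2}=o(1).
\]
By \eqref{eq:beta}, $\beta_j\le2^{j-2}T^{j-2}\beta_2$. Passing to subsequences, we may assume that either $r\le j_0$ for all $m$, or $r>j_0$ for all $m$.

In the first case, $\langle\phi_r,\beta_r\rangle\le4^r\E\beta_2=o(1)$. In the second case, Lemma~\ref{lem:mix} gives
\[
\langle\phi,\beta_{j_0}\rangle\le2^{j_0}\sqrt{8K}\,\|\beta_2\|=o(1)
\]
for every $K$-tame $\phi$ of order $j_0$. Lemma~\ref{lem:lift} then applies with $J=j_0$ and arbitrarily small $\delta$. In both cases $\Pmiss\to1$. Since $np\ge d/4\to\infty$, \eqref{eq:blk} gives $\Pblk\to1$.
\end{proof}

\begin{corollary}\label{cor:rate}
Fix $0<p<\frac12$ and $\zeta>0$, and let $c(p)=\ln2/\ln\frac1{1-2p}$. If $\log_2(c(p)m)\le r\le(1-\zeta)m$, the full decoder has $\Pblk\to1$ on $\mathrm{BSC}(p)$. In particular, this holds for codes of any fixed rate.
\end{corollary}

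Indeed, $\Lambda\le1$ for these orders. It is proved in \cite[Cor.~III.1]{rl} that decoding succeeds for $r\le\log_2(\bar cm)$ whenever $\bar c<c(p)$, so that constant is optimal for one iteration. For fixed $r$, Theorem~\ref{thm:full} and Lemma~\ref{lem:regular} place the transition at $1-2p=\Theta\bigl((m/d)^{1/2^r}\bigr)$. This is the same order as the guarantee for Dumer's decoder \cite{dumer04}.

A fixed number of random subspaces cannot pass this limit either.

\begin{theorem}\label{thm:sparseconv}
Fix odd $h,h_0\ge3$. If $r/m\to\rho\in(0,1)$ and $d(1-2p)^{2^r}=o(m)$, then the $(h,h_0)$-decoder has $\Pmiss\ge\frac12-o(1)$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:standing} holds with $\zeta=(1-\rho)/2$. The mean flags $a_j=1-2\beta_j$ satisfy $a_1=a$ and $a_j=M_h(Ta_{j-1})$. Define numbers $\bar a_1=\mu$ and $\bar a_j=M_h(\bar a_{j-1})$. In both recursions, $h_0$ replaces $h$ at $j=r$. By the Lipschitz property in Lemma~\ref{lem:maj},
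\[
|a_j-\bar a_j|\le\kappa_{h_0}\kappa^{j-1}\,T^{j-2}|Ta-\mu|\qquad(2\le j\le r).
\]
Let $J$ be the least $j$ with $\kappa^{j-1}\mu\ge16$, or $r$ if that is smaller. Then $J\to\infty$ and $\kappa^{J-1}\mu\le16\kappa$. By Lemmas~\ref{lem:fht} and~\ref{lem:mix},
\begin{equation}\label{eq:close}
\langle\phi,|a_J-\bar a_J|\rangle=o(1)
\end{equation}
uniformly over $K$-tame $\phi$ of order $J$, for each fixed $K$. As before, we treat two cases along subsequences.

If $J=r$, take $\phi=\phi_r$ in \eqref{eq:close}. Since $\bar a_r\ge0$, we get $\langle\phi_r,\beta_r\rangle\le\frac12+o(1)$.

If $J<r$, then \eqref{eq:odds} gives $1/\bar a_J-1\le1/(\kappa^{J-1}\mu)\le\frac1{16}$. Thus $(1-\bar a_J)/2<\frac1{16}$, and so $(\beta_J-\frac1{16})_+\le|a_J-\bar a_J|$. By \eqref{eq:close}, Lemma~\ref{lem:lift} applies with $\delta=\frac1{16}$ and gives $\Pmiss\ge\frac78-o(1)$.
\end{proof}

We now drop assumption \eqref{eq:standing} and combine the two sections. Let $np=\tau d\ln d$ with fixed $\tau>0$. We say that a decoder has \emph{threshold} $\tau^*d\ln d$ if $\Pbit=o(p)$ for every $\tau<\tau^*$, and $\Pmiss\ge\frac12-o(1)$ for every $\tau>\tau^*$. For $\tau\ge\frac12$ we have $\Lambda\le d^{1-2\tau}\le1$, so Theorems~\ref{thm:full} and~\ref{thm:sparseconv} apply. For $\tau<\frac12$ we use Lemma~\ref{lem:regular} and Theorem~\ref{thm:sparse}.

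\begin{corollary}\label{cor:threshold}
Let $r/m\to\rho\in(0,1)$. The full decoder has threshold $\frac12d\ln d$. For fixed odd $h,h_0\ge3$, the $(h,h_0)$-decoder has threshold
\[
\min\Bigl\{\frac12,\ \frac{\rho}{1-\rho}\log_2\kappa_h\Bigr\}\,d\ln d .
\]
The two are equal if and only if $\rho\ge1/(1+2\log_2\kappa_h)$.
\end{corollary}

Table~\ref{tab:rho} lists this bound for small $h$. Codes of fixed rate have $\rho=\frac12$, so they are covered by $h=3$.

\begin{table}[h]
\centering
\caption{Least $\rho$ (rounded up) for which $h$ random subspaces per call attain the threshold of the full decoder.}
\label{tab:rho}
\begin{tabular}{c|cccc}
$h$ & $3$ & $5$ & $7$ & $9$\\ \hline
$\kappa_h$ & $3/2$ & $15/8$ & $35/16$ & $315/128$\\
$\rho$ & $0.461$ & $0.356$ & $0.307$ & $0.278$
\end{tabular}
\end{table}

\section{Conclusion}
We found the BSC threshold of single-iteration, hard-decision RPA decoding for $r/m\to\rho\in(0,1)$, both with all subspaces and with a fixed number of random ones. At fixed rate, three subspaces per call give the same threshold, $\frac12d\ln d$, as all of them, in time $O(n^{1.3})$. These results are asymptotic, and they do not rule out a loss from pruning at short lengths.

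Our converse does not cover several iterations, soft-decision aggregation, or specially designed families of subspaces. For several iterations, a natural next step is to decide whether, for $\Lambda=o(m)$, a call of order $2$ of the full decoder leaves its entire input unchanged with high probability. Our argument shows only that it changes a vanishing fraction of the positions.

\end{document}
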